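\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\act}{\mathsf{act}}
\newcommand{\Obs}{\mathsf{Obs}}
\newcommand{\Mov}{\mathsf{Mov}}
\newcommand{\init}{l_{\mathsf{init}}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\per}{\mathsf{per}}
\newcommand{\Synth}{\mathsf{Synth}}
\newcommand{\Task}{\mathcal{T}}
\newcommand{\Grp}{\mathcal{N}}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\defstyle}[1]{\textbf{#1}}

\title{A Stabilisation Dichotomy for Knowledge-Based Strategies
in Multi-Agent Games Against Nature}
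\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gurov, Goranko and Lundberg compute the higher-order knowledge of a team by
iterating a subset construction, the MKBSC. They observe that knowledge-based
synthesis is decidable when the iteration \emph{stabilises}, and ask what
follows when it does not. We prove a converse. Fix any finite game with perfect
distributed knowledge, the condition under which the MKBSC is exact. A
\emph{task} asks the agents to take decisions, read by a finite monitor but
without effect on the moves of the game, so that every play reaches a checkpoint
at which an epistemic goal holds. Whether a task has a knowledge-based solution
is decidable if and only if the iterated MKBSC stabilises. Otherwise the problem
is r.e.-complete, and the order of knowledge needed has no computable bound. In
general our goals use one common-knowledge operator, for a non-rigid group. On
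\emph{separated} games, which include those where any agent's local history and
the current location determine the history, plain reachability goals suffice. We
also show that stabilisation is equivalent to a uniform collapse of non-rigid
common knowledge to a finite order, and that it is undecidable.
\end{abstract}

\textbf{Keywords:}
multi-agent games, imperfect information, higher-order knowledge,
common knowledge, knowledge-based strategies, strategy synthesis, undecidability


\section{Introduction}
\label{sec:introduction}

The members of a team acting under imperfect information can base their
decisions on what they know about the state of the game, on what they know about
each other's knowledge, and so on. Gurov, Goranko and Lundberg~\cite{GGL} turned
this hierarchy into a synthesis method. Applied $j$ times to a game~$\G$, their
multi-agent knowledge-based subset construction (MKBSC) yields a finite
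game~$\G^{j\K}$ whose locations are joint knowledge states of order~$j$. The
strategies that use knowledge of order~$j$ can then be searched exhaustively. If
the search fails, one passes to order $j+1$. This paper concerns the games on
which it is possible to know when to stop.

\paragraph{Motivation}
On some games the iteration \emph{stabilises}: from some point on it produces
isomorphic games. The search can then be ended, and synthesis is decidable.
In~\cite[Section~6.2]{GGL} it is asked which structural conditions correspond to
stabilisation, what it means for the knowledge of the agents, and what its
failure implies.

There is no obvious reason why failure should be fatal. The knowledge states of
a non-stabilising game can be arranged very regularly, as in
Example~\ref{ex:alarm} below, and one might expect a symbolic method to handle
at least the simplest such games. The classical undecidability
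theorems~\cite{PR79,PR90} do not exclude this, since their proofs design the
information of the agents to suit the encoding. We show that, for epistemic
goals, there is no such method for \emph{any} non-stabilising game.

\paragraph{Approach}
We fix a game and let the task of the team vary, under the following
assumptions.
\begin{enumerate}
\itemsep0em
\item The game is finite and synchronous. Each agent perceives its own actions
and observations, as in case (NN) of~\cite{GGL}.
\item A task gives the agents additional decisions to take. These are read by a
finite monitor and do not influence the moves of the game.
\item The goal is checked once on each play. It may mention knowledge, and
common knowledge among a group whose membership depends on the history.
\end{enumerate}
We define higher-order knowledge directly on histories, for every game. Under
the condition of perfect distributed knowledge (PDK) of~\cite{GGL}, it is
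exactly what the iterated MKBSC computes.

The difficulty is that non-stabilisation only says that there are infinitely
many knowledge states. It provides no grid in which to lay out a computation,
and a knowledge-based strategy cannot tell apart histories that lead to the same
knowledge. We therefore encode the word problem of a group. A derivation that a
word is trivial can be spread over any graph, of whatever shape, in which two
vertices stay far apart for long enough.

\paragraph{Contributions}
First, we show that a game stabilises if and only if common knowledge of
finite-order facts, among non-rigid groups of finite order, coincides with
mutual knowledge of one fixed depth (Theorem~\ref{thm:structure}).
Next comes the main result: on every game, the existence of a knowledge-based
solution to a given task is decidable if the game stabilises, and r.e.-complete
if it does not (Theorem~\ref{thm:dichotomy}). The hard tasks have a single
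common-knowledge operator in their goal.
Then we remove this operator for the class of separated games, obtaining the
same dichotomy for reachability tasks (Theorem~\ref{thm:reach}).
Finally, we show that stabilisation is itself r.e.-complete, already for
separated two-agent games (Theorem~\ref{thm:stab}).

\paragraph{Related work}
The closest results are the sufficient conditions for decidability
in~\cite{GGL,BKP,BMR}, and the exact criteria for perfect-recall synthesis on
communication architectures~\cite{FS} and on two-process lossy
links~\cite{Bollig}. They are discussed in Section~\ref{sec:related}, together
with the sources of our techniques.

\paragraph{Structure}
Section~\ref{sec:problem} explains the problem on an example, and
Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:limit} studies
the limit of the iterated construction. The dichotomy is proved in
Section~\ref{sec:main}, and its version for reachability tasks in
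Section~\ref{sec:reach}. Section~\ref{sec:discussion} contains further
consequences and limitations. We review related work in
Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.


\section{Knowledge-based synthesis over a fixed game}
\label{sec:problem}

A fixed finite game has only finitely many sets of target locations. To obtain a
decision problem about a single game, we distinguish between the \emph{source of
information} of the team and what the team is \emph{asked to do}. The game
describes the former: the environment, the sensors and the channels. A task
describes the latter. A knowledge-based solution consists of one finite table
per agent, which maps the agent's knowledge about the game, of some order, to a
decision. In Section~\ref{subsec:native} we show that, for games in which only
Nature has choices, reachability tasks translate into instances of the synthesis
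problem of~\cite{GGL}.

\begin{example}
\label{ex:alarm}
Our running example is a finite-state form of a scenario of Halpern and
Moses~\cite{HM}. At a moment chosen by Nature, robot~1 hears an alarm. Robot~2
hears it in the same round or in the next one. The locations are $\f{quiet}$
(initial), $\f{late}$ and $\f{both}$. From $\f{quiet}$ Nature may move to any
location, and from the other two it moves to $\f{both}$. Robot~1 confuses
$\f{late}$ with $\f{both}$, and robot~2 confuses $\f{quiet}$ with $\f{late}$.

Write $(a,b)$ for the history in which the robots hear the alarm in rounds $a$
and~$b$. The $2t+1$ histories of length~$t$ form a chain of
indistinguishabilities:
\[
\text{no alarm} \sim_2 (t,t+1) \sim_1 (t,t) \sim_2 (t-1,t) \sim_1 \cdots
\sim_1 (1,1).
\]
After the alarm, each round adds to the depth at which the robots know that it
has sounded. The iterated MKBSC therefore does not stabilise. It will follow
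from Theorem~\ref{thm:reach} that knowledge-based synthesis for reachability
tasks is undecidable on this game with three locations.
\end{example}


\section{Preliminaries on games, knowledge and tasks}
\label{sec:prelim}

\subsection{Games and histories}

A \defstyle{game} is a multi-agent game with imperfect information against
Nature in the sense of~\cite{GGL}, that is, a tuple
$\G=(\Agt,\Loc,\init,\Act,\Delta,\Obs)$. Here $\Agt=\{1,\dots,n\}$ is the team,
$\Loc$ is a finite set of locations with initial location~$\init$,
$\Act=\prod_i\Act_i$ is a finite set of joint actions,
$\Delta\subseteq\Loc\times\Act\times\Loc$ is the transition relation, and $\Obs$
gives each agent a partition of $\Loc$ into observations. Every location has an
outgoing transition.

A \defstyle{move} is a pair $m=(\act,l')\in\Mov=\Act\times\Loc$. It is enabled
at~$l$ if $(l,\act,l')\in\Delta$. Throughout, $c=\max(2,|\Mov|)$. A
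\defstyle{history} is a finite sequence of moves that can be made one after
another from~$\init$, and a \defstyle{play} is an infinite such sequence. We
write $\last(h)$ for the location reached by~$h$, and $h[t]$ for its prefix of
length~$t$.

The \defstyle{percept} $\per_i(m)$ of agent~$i$ consists of its own action
$\act(i)$ and its observation of~$l'$. We write $h\sim_i g$ if $h$ and~$g$ give
agent~$i$ the same sequence of percepts. In that case they have the same length,
and $h[t]\sim_i g[t]$ for all~$t$.

\subsection{Higher-order knowledge and the MKBSC}

\begin{definition}[Knowledge States]
The \defstyle{joint state} $s_j(h)$ and the \defstyle{knowledge state}
$k_i^j(h)$ of order~$j$ at a history~$h$ are given by $s_0(h)=\last(h)$ and
\[
k_i^{j+1}(h)=\{s_j(g)\mid g\sim_i h\},\qquad
s_{j+1}(h)=\bigl(\last(h),k_1^{j+1}(h),\dots,k_n^{j+1}(h)\bigr).
\]
Let $S_j$ be the set of values of~$s_j$. The game \defstyle{stabilises} if
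$|S_j|=|S_{j+1}|$ for some~$j$.
\end{definition}

We record three elementary facts.
\begin{itemize}
\item[(F1)] For $j\ge1$, all members of $k_i^{j+1}(h)$ have $k_i^j(h)$ as their
component for agent~$i$. Hence $k_i^{j+1}$ determines $k_i^j$, and $s_{j+1}$
determines $s_j$.
\item[(F2)] $s_j(hm)$ is a computable function of $s_j(h)$ and~$m$, and
$k_i^j(hm)$ is a computable function of $k_i^j(h)$ and $\per_i(m)$. This follows
by induction on~$j$, because the histories indistinguishable from $hm$ are the
histories $gm'$ with $g\sim_i h$ and $\per_i(m')=\per_i(m)$. In particular,
$S_j$ is finite and computable.
\item[(F3)] If $|S_j|=|S_{j+1}|$, then $s_j$ and $s_{j+1}$ induce the same
partition of the histories. So do $k_i^{j+1}$ and $k_i^{j+2}$, hence $s_{j+1}$
and $s_{j+2}$, and so on. Thus no order beyond $j+1$ gives an agent any new
distinction.
\end{itemize}

The MKBSC expansion $\G^\K$ of~\cite{GGL} has tuples $s=(s(i))_i$ of sets of
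locations as its locations, starts in $(\{\init\})_i$, and lets agent~$i$
observe $s(i)$. It has a transition $(s,\act,s')$ when two conditions hold.
First, each $s'(i)$ consists of those locations in one observation of~$i$ that
can be reached from $s(i)$ by a joint action with $i$-th component $\act(i)$.
Second, $(l,\act,l')\in\Delta$ for some $l\in\bigcap_i s(i)$ and
$l'\in\bigcap_i s'(i)$. Only the reachable part is kept, and $\G^{j\K}$ is the
$j$-th iterate.

We say that $\G$ \defstyle{has PDK} if $\bigcap_i k_i^1(h)=\{\last(h)\}$ for
all~$h$. The next proof shows that this agrees with the condition in~\cite{GGL}
that $\bigcap_i s(i)$ be a singleton for each location $s$ of~$\G^\K$. As noted
there, the game $\G^\K$ always has PDK, since any two of its locations are told
apart by some agent.

\begin{lemma}
\label{lem:exact}
Let $\G$ have PDK and $j\ge1$. The locations of $\G^{j\K}$ can be identified
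with $S_j$ so that the transitions are those from $s_j(h)$ to $s_j(hm)$, and
agent~$i$ observes $k_i^j(h)$ at $s_j(h)$. Hence $\G$ stabilises if and only if
two consecutive iterates of the MKBSC are isomorphic.
\end{lemma}

\begin{proof}
Put $e(h)=(k_i^1(h))_i$. Each enabled move $m$ gives a transition of $\G^\K$
from $e(h)$ to $e(hm)$. Conversely, let $(e(h),\act,s')$ be a transition. By PDK
there is $l'\in\bigcap_i s'(i)$ such that $m=(\act,l')$ is enabled at
$\last(h)$. The observation defining $s'(i)$ contains~$l'$, so $s'=e(hm)$. By
PDK again, $\act$ and $s'$ determine~$m$. The histories of $\G$ and $\G^\K$ are
therefore in bijection. The bijection preserves $\sim_i$, since $k_i^1(h)$
determines the current observation of~$i$ and is determined by its percepts.

Applying this to $\G^\K,\G^{2\K},\dots$ in turn shows that $h$ leads in
$\G^{j\K}$ to $(k_i^j(h))_i$. This is $s_j(h)$ without its first entry, which is
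redundant by PDK. The last claim follows from (F3).
\end{proof}

For a game without PDK, the iterated MKBSC thus stabilises exactly when the game
$\G^\K$ stabilises in our sense. PDK is not used in
Sections~\ref{sec:limit}--\ref{sec:reach}.

\subsection{Tasks and knowledge-based profiles}

We use the standard notion of common knowledge for non-rigid
groups~\cite{MT,FHMV}. A \defstyle{group} $\Grp$ assigns a set
$\Grp(h)\subseteq\Agt$ to each history. Write $h\sim_\Grp g$ if $h\sim_i g$ for
some $i\in\Grp(h)\cap\Grp(g)$. For a property $\psi$ of histories, $K_i\psi$
holds at~$h$ if $\psi$ holds at all $g\sim_i h$, and $E_\Grp\psi$ holds at~$h$
if $\psi$ holds at all $g\sim_\Grp h$. Finally, $C_\Grp\psi$ holds if
$E_\Grp^r\psi$ holds for all $r\ge1$.

\begin{definition}[Task]
A \defstyle{task} $\Task$ for $\G$ consists of:
\begin{itemize}
\itemsep0em
\item[($i$)] a finite non-empty set $\Sigma_i$ of \defstyle{decisions} for each
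agent, with $\Sigma=\prod_i\Sigma_i$;
\item[($ii$)] a \defstyle{monitor} with a finite state set $Q$, an initial state
$q_0$ and a transition function $\delta:Q\times\Sigma\times\Mov\to Q$;
\item[($iii$)] a set $F\subseteq Q\times\Sigma$;
\item[($iv$)] a \defstyle{goal} $\varphi$, built from subsets of $Q\times\Sigma$
by Boolean connectives and the operators $K_i$ and $C_\Grp$, where
$\Grp:Q\times\Sigma\to2^{\Agt}$.
\end{itemize}
It is a \defstyle{reachability task} if $\varphi$ contains no epistemic
operator.
\end{definition}

A \defstyle{profile} $\alpha$ consists of maps $\alpha_i$ from histories
to~$\Sigma_i$ that are constant on $\sim_i$-classes. It has
\defstyle{order}~$j\ge1$ if each $\alpha_i(h)$ depends only on $k_i^j(h)$, and
it is \defstyle{knowledge-based} if it has some finite order. Under $\alpha$ the
monitor is in state $q(h)$ after~$h$, where $q(\varepsilon)=q_0$ and
$q(hm)=\delta(q(h),\alpha(h),m)$. The atoms and groups in $\varphi$ are
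evaluated at any history~$h$ through the pair $(q(h),\alpha(h))$. The
\defstyle{checkpoint} of a play is its shortest prefix for which this pair lies
in~$F$. The profile \defstyle{solves} the task if every play has a checkpoint
and $\varphi$ holds there.

For a fixed game, $\Synth(\G)$ is the following problem: given a task, decide
whether some knowledge-based profile solves it. The easy half of our dichotomy
extends the observation in~\cite{GGL} to epistemic goals.

\begin{lemma}
\label{lem:easy}
Given $\G$, $\Task$ and $j$, it is decidable whether a profile of order~$j$
solves~$\Task$. Hence $\Synth(\G)$ is recursively enumerable (r.e.), and it is
decidable if $\G$ stabilises.
\end{lemma}

\begin{proof}
There are finitely many profiles of order~$j$. Under each of them, the pair
$(s_j(h),q(h))$ determines $\alpha(h)$ and, by (F2), is updated
deterministically by moves. So either some play has no checkpoint, which can be
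detected in a finite graph, or all checkpoints have length at most
$|S_j|\cdot|Q|$. The truth of $\varphi$ at a history depends only on the
finitely many histories of the same length. The last claim follows from (F3).
\end{proof}


\section{The limit of the iterated MKBSC}
\label{sec:limit}

\subsection{Worlds and views}

\begin{definition}[Limit Graph]
The \defstyle{world} of a history is $w(h)=(s_j(h))_{j\ge0}$. The
\defstyle{view} of agent~$i$ is $v_i(h)=(i,(k_i^j(h))_{j\ge1})$, and $i$ is its
owner. The \defstyle{limit graph} $\G^\omega$ is the bipartite graph on all
worlds and views in which $w(h)$ is adjacent to $v_i(h)$, for all $h$ and~$i$.
\end{definition}

A world has a location and exactly $n$ neighbours, one for each agent. By (F1)
and (F3), the game stabilises if and only if there are finitely many worlds. By
(F2), $w(hm)$ is determined by $w(h)$ and~$m$. Likewise $v_i(hm)$ is determined
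by $x=v_i(h)$ and $p=\per_i(m)$, and we denote it by $x\cdot p$. Thus a view has
at most $c^t$ descendants after $t$ rounds. The number of its predecessors need
not be bounded.

\begin{lemma}
\label{lem:lift}
\begin{itemize}
\itemsep0em
\item[(a)] The neighbours of $v_i(h)$ are exactly the worlds $w(g)$ with
$g\sim_i h$.
\item[(b)] An isomorphism between connected components of $\G^\omega$ that
preserves the locations of worlds and the owners of views is the identity.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $g\sim_i h$, then $v_i(g)=v_i(h)$. Conversely, let $v_i(h')=v_i(h)$. For
each~$j$ we have $s_j(h')\in k_i^{j+1}(h)$, so $s_j(g)=s_j(h')$ for some
$g\sim_i h$. There are finitely many such~$g$. One of them works for infinitely
many~$j$, hence for all~$j$ by (F1).

(b) By (a), the entry of order $j+1$ of a world is determined by its location
and, for each agent, the set of entries of order~$j$ of the neighbours of that
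agent's view. By induction, the isomorphism preserves all entries. It therefore
fixes all worlds, and hence all views.
\end{proof}

By (a), every walk in $\G^\omega$ that starts at $w(h)$ \emph{lifts} to a chain
of indistinguishable histories that starts at~$h$. All vertices in the component
of $w(h)$ are thus realised by histories of length $|h|$, and components are
finite. The \defstyle{age} of a component is the least length of a history whose
world lies in it. A history is \defstyle{fresh} if its length is the age of its
component.

\begin{lemma}
\label{lem:fresh}
Every world is the world of a fresh history, and every prefix of a fresh history
is fresh.
\end{lemma}

\begin{proof}
The first claim follows by lifting. If a prefix $g$ of $h$ is not fresh, replace
it by a shorter history with world $w(g)$. By (F2) this gives a history with
world $w(h)$ that is shorter than~$h$.
\end{proof}

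\subsection{Stabilisation and common knowledge}

A property or a group has \defstyle{finite order} if its value at~$h$ depends
only on $s_j(h)$, for some~$j$. We use the following theorem of Galvin, Rival
and Sands~\cite{GRS}: for all $a$ and $b$, a graph with a sufficiently long path
has an induced path on $a$ vertices or contains $K_{b,b}$ as a subgraph.

\begin{theorem}[Stabilisation and Common Knowledge]
\label{thm:structure}
For every game $\G$ the following are equivalent.
\begin{itemize}
\itemsep0em
\item[($i$)] $\G$ stabilises.
\item[($ii$)] There is one $d\ge1$ such that $C_\Grp\psi$ and $E_\Grp^d\psi$
hold at the same histories, for all groups $\Grp$ and properties $\psi$ of
finite order.
\item[($iii$)] The induced paths of $\G^\omega$ have bounded length.
\end{itemize}
\end{theorem}

\begin{proof}
($i$)$\Rightarrow$($ii$). Let $d$ be the number of worlds. If $C_\Grp\psi$ fails
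at~$h$, some $\sim_\Grp$-chain leads from~$h$ to a history violating~$\psi$.
Both $\Grp$ and $\psi$ depend only on worlds. Remove the loops from the sequence
of worlds of the chain, and lift the result from~$h$. This gives such a chain
with fewer than $d$ steps. Since $\Grp(h)\neq\varnothing$, we can pad it with
steps $h\sim_\Grp h$. So $E_\Grp^d\psi$ fails at~$h$.

($ii$)$\Rightarrow$($iii$). Suppose that $w_0x_1w_1\cdots x_rw_r$ is a path with
worlds $w_k$ and $r>d$. Lift it to histories of some length~$t$, and choose $j$
such that $s_j$ distinguishes the worlds of all histories of length~$t$. If
$s_j(g)$ is the entry of order~$j$ of~$w_k$, let $\Grp(g)$ consist of the owners
of the views next to $w_k$ on the path. Otherwise let $\Grp(g)=\varnothing$. Let
$\psi$ fail exactly where $s_j$ takes its value at~$w_r$. Among histories of
length~$t$, a $\sim_\Grp$-step goes from a world $w_k$ to a world $w_{k'}$
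through a view next to both on the path, so $|k-k'|\le1$. At the lift of~$w_0$,
therefore, $E_\Grp^d\psi$ holds and $C_\Grp\psi$ fails.

($iii$)$\Rightarrow$($i$). Worlds have degree~$n$, so $\G^\omega$ contains no
$K_{n+1,n+1}$. By~\cite{GRS}, all its paths have bounded length. In each
component take a depth-first search tree. These trees have bounded height, and
every edge of the component joins a vertex to one of its ancestors. Label each
vertex by its location or owner, and by the set of depths of the ancestors
adjacent to it. An isomorphism of labelled rooted trees is then an isomorphism
of components. By Lemma~\ref{lem:lift}(b), distinct components have
non-isomorphic trees, and no two siblings have isomorphic subtrees. A tree with
the latter property is determined by its root label and the \emph{set} of
isomorphism types of its immediate subtrees. By induction on the height, there
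are finitely many such trees. Hence there are finitely many components, and each
is finite.
\end{proof}

\begin{example}
\label{ex:alarm-limit}
In the alarm game, the world of a history determines its distance from the
history without alarm, by Lemma~\ref{lem:lift}(a). The histories of length~$t$
thus have distinct worlds, and their component is a path with $2t+1$ worlds. In
particular, the world determines the history.
\end{example}


\section{Synthesis on non-stabilising games}
\label{sec:main}

\subsection{Trivial words in a group}

By the Novikov--Boone theorem~\cite{Novikov,Boone}, in the form proved
in~\cite[Chapter~12]{Rotman}, there is a finitely presented group $\Gamma$ such
that the halting problem many-one reduces to the word problem of~$\Gamma$. Fix a
finite presentation $\langle A\mid R\rangle$ of it in which $A$ is closed under
formal inverses and $R$ consists of non-empty words, among them all $aa^{-1}$. A
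word $u\in A^*$ represents~$1$ exactly when it can be turned into the empty word
by inserting and deleting factors from~$R$. Let $\rho$ be the greatest length of
a relator, and let $B$ be the finite set of elements of $\Gamma$ of length at
most $\rho+1$. A sequence over $B$ \defstyle{spells}~$u$ if it arises from the
sequence of letters of~$u$ by inserting copies of~$1$.

\begin{lemma}
\label{lem:homotopy}
If $u$ represents $1$, there are $L,D\ge1$ and a map
$H:\{0,\dots,L\}\times\{0,\dots,D\}\to\Gamma$ such that:
\begin{itemize}
\itemsep0em
\item[(a)] $H(t,k)=1$ if $t=0$, $t=L$ or $k=D$;
\item[(b)] the sequence $H(t-1,0)^{-1}H(t,0)$, for $t=1,\dots,L$, spells $u$;
\item[(c)] $H(t,k)^{-1}H(t',k')\in B$ whenever $|t-t'|\le1$ and $|k-k'|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a derivation $u=u_0,u_1,\dots,u_D=\varepsilon$ with $D\ge1$. Carry it out
on a list in which deleted letters are hidden but kept in place, and each
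inserted relator is added as a block. At the end, the list contains every letter
occurrence that ever existed. Number these $1,\dots,L$ from left to right, and
let $P_k$ be the set of those visible in~$u_k$. Let $H(t,k)$ be the product, in
order, of the letters at the positions in $P_k\cap\{1,\dots,t\}$.

Each $u_k$ represents~$1$, which gives (a), and (b) is immediate. Changing $t$
by one multiplies $H$ on the right by an element of length at most~$1$. The sets
$P_k$ and $P_{k+1}$ differ by the positions of a relator, which are consecutive
in the larger set. So $H(t,k)^{-1}H(t,k+1)$ is $1$, a prefix of that relator, or
the inverse of such a prefix. Together these facts give (c).
\end{proof}

The numbers $L$ and $D$ have no computable bound in terms of~$u$, but $B$ is
fixed.

\subsection{A family of tasks}
\label{subsec:tasks}

Fix a word $u\in A^*$. In our tasks, a decision of agent~$i$ has five fields: a
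function $\f{inc}$ from the percepts of~$i$ to~$B$, a set $\f{go}$ of percepts,
a bit $\f{end}$, a move $\f{next}$, and a $\f{mark}$ from a finite set to be
chosen later. Given a profile, we write $\f{inc}_i(h)$ for the first field of
$\alpha_i(h)$, and similarly for the others.

The first field lets each agent walk in~$\Gamma$. On a history
$h=m_1\cdots m_t$, the \defstyle{steps} of agent~$i$ are the elements
$\f{inc}_i(h[r-1])(\per_i(m_r))$, for $r=1,\dots,t$. Their product is its
\defstyle{position} $\gamma_i(h)$. The steps, and hence the position, depend
only on the $\sim_i$-class of~$h$. We say that on~$h$:
\begin{itemize}
\itemsep0em
\item agent $i$ \defstyle{spells} $u$ if its steps do;
\item agent $i$ \defstyle{rests} if all its steps are $1$;
\item agents $i$ and $i'$ are \defstyle{tied} if
$\gamma_i(g)^{-1}\gamma_{i'}(g)\in B$ for every prefix $g$ of~$h$, and
$\gamma_i(h)=\gamma_{i'}(h)$.
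\end{itemize}
A finite monitor, computable from~$u$, can track all three properties. For the
last one it stores the difference $z\in B$ of the two positions. After steps $b$
and $b'$ it replaces $z$ by $b^{-1}zb'$, or records a permanent failure if this
element is outside~$B$. This takes only a fixed finite table.

The next three fields let the team choose where it is tested. A history $h$ is
\defstyle{dead} for agent~$i$ if it has a prefix $gm$ with $\f{end}_i(g)=1$ or
$\per_i(m)\notin\f{go}_i(g)$. Otherwise it is \defstyle{final} for~$i$ if
$\f{end}_i(h)=1$, and \defstyle{running} for~$i$ if $\f{end}_i(h)=0$. This
\defstyle{status} depends only on the $\sim_i$-class of~$h$. The history is
\defstyle{guided} if $m=\f{next}_1(g)$ for each of its prefixes $gm$. The
monitor tracks these properties too, as well as the current location.

Given a formula $\theta$, called the \defstyle{test}, the task $\Task_u[\theta]$
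is defined as follows. The checkpoint of a play is its first prefix $h$ such
that $h$ is not running for some agent, or $h$ is guided and $\f{next}_1(h)$ is
not enabled. The goal is
\[
(\text{dead for all agents and not guided})\ \vee\
(\text{final for all agents and }\theta).
\]

\begin{lemma}
\label{lem:final}
Let any profile solve $\Task_u[\theta]$. Then each history has the same status
for all agents. The set of final histories is closed under every $\sim_i$, it
contains a guided history, and all its members satisfy~$\theta$.
\end{lemma}

\begin{proof}
On any play, the prefixes before the checkpoint are running for all agents. The
checkpoint is dead for all or final for all, and later prefixes are dead for
all. Every history is a prefix of a play, so the statuses agree. It follows that
the set of final histories is closed under each~$\sim_i$. Also, every final
history is a checkpoint and so satisfies~$\theta$.

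Now follow the moves $\f{next}_1$ from the empty history. As long as the history
is running, the announced move is enabled, for otherwise the goal would fail.
This cannot go on for ever, since every play has a checkpoint. The checkpoint
reached is guided, and is therefore final.
\end{proof}

To build solutions, we confine the team to one sequence of components. Given a
fresh history of length~$\tau$, let $M_t$ be the component of the world of its
prefix of length~$t$. We call $M_0,\dots,M_\tau$ a \defstyle{corridor}. By
Lemma~\ref{lem:fresh}, $M_t$ has age~$t$, so these components are distinct. Let
$Z$ be the set of histories $g$ of length~$\tau$ with $w(g[t])\in M_t$ for
all~$t$. This set is closed under each~$\sim_i$. By lifting, it realises every
world of~$M_\tau$.

\begin{lemma}
\label{lem:corridor}
Fix a corridor and $h^*\in Z$, and assign values of $\f{inc}$ and $\f{mark}$ to
all views in any way. There is a knowledge-based profile that uses these values
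on all histories of length at most~$\tau$, whose set of final histories is~$Z$,
and for which $h^*$ is the only guided member of~$Z$. If all members of $Z$
satisfy~$\theta$ under this profile, then it solves $\Task_u[\theta]$.
\end{lemma}

\begin{proof}
For a view $x\in M_t$ with $t<\tau$, put $\f{end}=0$ and
$\f{go}=\{p\mid x\cdot p\in M_{t+1}\}$, and let $\f{next}$ be move number $t+1$
of~$h^*$. For views in $M_\tau$, put $\f{end}=1$. Fill all other fields
arbitrarily. The histories of length at most~$\tau$ have finitely many views,
which are already distinguished at some finite order. So some knowledge-based
profile agrees with this assignment on those histories.

A play is running for all agents until it either leaves the corridor, where it
becomes dead for all, or reaches a member of~$Z$, where it is final for all. The
guided histories of length at most~$\tau$ are the prefixes of~$h^*$, and these
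stay in the corridor. Hence the goal holds at every checkpoint outside~$Z$.
\end{proof}

\subsection{Spreading a derivation over the views}

Suppose that $u$ represents~$1$. Take $L,D,H$ from Lemma~\ref{lem:homotopy}, and
a corridor with $\tau\ge L$. A \defstyle{link} is a triple $(g,i,i')$ with
$g\in Z$ and $i\ne i'$. Its \defstyle{ends} are $(g,i)$ and $(g,i')$. The
\defstyle{trace} of an end $(g,i)$ is the sequence of views $v_i(g[t])$ for
$\tau-L\le t\le\tau$, and we say that the end lies \defstyle{at} $v_i(g)$.

A set $\mathcal P$ of links defines a graph $X(\mathcal P)$ whose vertices are
the views on their traces. \emph{Vertical} edges join consecutive views of a
trace. \emph{Horizontal} edges join $v_i(g[t])$ to $v_{i'}(g[t])$, for
$(g,i,i')\in\mathcal P$ and $\tau-L\le t\le\tau$. Different traces may meet and
part in any way.

\begin{lemma}
\label{lem:spread}
Let $x,y\in M_\tau$ be vertices of $X(\mathcal P)$ at distance at least $D+2L$.
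Then $\f{inc}$ can be assigned to views so that the two agents of every link in
$\mathcal P$ are tied on its history, every end at~$x$ spells~$u$, and every end
at~$y$ rests.
\end{lemma}

\begin{proof}
For a vertex $z\in M_t$ of $X(\mathcal P)$, put
\[
\lambda(z)=\min\bigl(D,\max(0,\operatorname{dist}(x,z)-L)\bigr),\qquad
\Phi(z)=H\bigl(t-(\tau-L),\lambda(z)\bigr).
\]
The view $z$ determines~$t$, because the components of the corridor are
distinct. Along an edge, $t$ and $\lambda$ change by at most one. By
Lemma~\ref{lem:homotopy}(c), $\Phi(z)^{-1}\Phi(z')\in B$ for adjacent $z,z'$. If
$z\in M_t$ and $z\cdot p\in M_{t+1}$ are adjacent, let the function $\f{inc}$
at~$z$ send $p$ to $\Phi(z)^{-1}\Phi(z\cdot p)$. Let all other values of
$\f{inc}$ be~$1$.

Consider an end $(g,i)$. Its first $\tau-L$ steps are~$1$, and $\Phi=1$ on
$M_{\tau-L}$. The remaining steps telescope, so
\[
\gamma_i(g[t])=\Phi(v_i(g[t]))\qquad\text{for }\tau-L\le t\le\tau .
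\]
By the horizontal edges, the positions of the two agents of a link always differ
by an element of~$B$. Since $\Phi=1$ on $M_\tau$, these agents are tied. A trace
ending in~$x$ stays within distance $L$ of~$x$, so $\lambda=0$ on it, and the
end spells~$u$ by Lemma~\ref{lem:homotopy}(b). A trace ending in~$y$ stays at
distance at least $D+L$ from~$x$, so $\lambda=D$ on it, and the end rests.
\end{proof}

\subsection{The dichotomy}

\begin{theorem}[Stabilisation Dichotomy]
\label{thm:dichotomy}
For every game $\G$ the following are equivalent.
\begin{itemize}
\itemsep0em
\item[($i$)] $\G$ stabilises.
\item[($ii$)] There is a computable function $\beta$ such that every task
$\Task$ with a knowledge-based solution has one of order $\beta(\Task)$.
\item[($iii$)] $\Synth(\G)$ is decidable.
\end{itemize}
If $\G$ does not stabilise, then $\Synth(\G)$ is r.e.-complete, already for
goals whose only epistemic operator is one occurrence of $C_\Grp$.
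\end{theorem}

\begin{proof}
By (F3), ($i$) implies ($ii$) with a constant~$\beta$, and ($ii$) implies
($iii$) by Lemma~\ref{lem:easy}. Assume that $\G$ does not stabilise. It remains
to reduce the word problem of $\Gamma$ to $\Synth(\G)$.

Let marks be bits. Let $\Grp(h)$ be the set of agents with $\f{mark}_i(h)=1$ if
these agents are pairwise tied on~$h$, and let it be empty otherwise. Let
$\f{source}$ say that some member of $\Grp$ spells~$u$, and let $\f{sink}$ say
that some member of $\Grp$ rests. The test is
\[
\theta\ =\ \text{guided}\to
\bigl(\f{source}\wedge\neg C_\Grp\neg\f{sink}\bigr).
\]
We show that $\Task_u[\theta]$ has a knowledge-based solution if and only if $u$
represents~$1$.

Suppose that some profile solves the task. By Lemma~\ref{lem:final}, there is a
$\sim_\Grp$-chain from a history satisfying $\f{source}$ to one satisfying
$\f{sink}$. At each history of the chain, all members of $\Grp$ have the same
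position. Consecutive histories are indistinguishable for a common member, so
this position is constant along the chain. It is $u$ at the start and $1$ at the
end. Hence $u$ represents~$1$.

Conversely, let $u$ represent~$1$, and take $L,D$ from
Lemma~\ref{lem:homotopy}. Put $r=(4c^L)^{D+2L+1}$. By
Theorem~\ref{thm:structure}, $\G^\omega$ has an induced path
$x_0w_1x_1\cdots w_rx_r$ with views~$x_k$. Let $i_k$ be the owner of~$x_k$, and
let $\tau$ be the age of the component. Lift the path to histories
$g_1,\dots,g_r$ of length~$\tau$, with $w(g_k)=w_k$ and $g_k\sim_{i_k}g_{k+1}$.
They are distinct, so $c^\tau\ge r$ and $\tau\ge L$. Use the corridor of the
fresh history $h^*=g_1$. All $g_k$ then lie in~$Z$. Let $\mathcal P$ consist of
the links $(g_k,i_{k-1},i_k)$.

The ends at $x_k$ all have the same trace, since $g_k\sim_{i_k}g_{k+1}$. A view
lies on the traces of at most $c^L$ of the~$x_k$, because these are distinct
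descendants of it after the same number of rounds. Each such trace contributes
at most two vertical and two horizontal edges at that view. So $X(\mathcal P)$
has degree at most $4c^L$, and at most $r$ vertices lie within distance $D+2L$
of~$x_0$. Some $x_e$ with $1\le e\le r$ lies further away.

Choose $\f{inc}$ by Lemma~\ref{lem:spread}, with $x=x_0$ and $y=x_e$. Give
mark~$1$ exactly to $x_0,\dots,x_r$, and take the profile of
Lemma~\ref{lem:corridor}. As the path is induced, the agents with mark~$1$
at~$g_k$ are exactly $i_{k-1}$ and~$i_k$. They are tied, so
$\Grp(g_k)=\{i_{k-1},i_k\}$. Thus $\f{source}$ holds at~$g_1$, $\f{sink}$ holds
at~$g_e$, and $g_1\sim_\Grp g_1\sim_\Grp\cdots\sim_\Grp g_e$. So $\theta$ holds
at~$h^*$. It holds trivially at the other members of~$Z$, and the profile solves
the task.
\end{proof}

The first half of the reduction applies to arbitrary profiles. On a
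non-stabilising game, therefore, synthesis is undecidable for \emph{every} class
of profiles that contains the knowledge-based ones, including the finite-memory
and the perfect-recall profiles.


\section{The dichotomy for reachability tasks}
\label{sec:reach}

Common knowledge served above to certify that a chain of links joins the source
to the sink. A reachability task sees one play at a time, so this certificate
has to be replaced by local checks. We let each marked view point to its
successor, as in the classical certificate for a path in a finite graph. The
price is that the checks apply to every history with a marked world, whatever
its past. All these histories must become links, and the degree bound in the
previous proof is lost.

\subsection{Separated games}

\begin{definition}[Separated Game]
A game is \defstyle{separated} if there is a function $\kappa$ from histories to
a finite set, computed by a deterministic finite automaton reading moves, such
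that:
\begin{itemize}
\itemsep0em
\item[($i$)] $w(h)=w(g)$ implies $\kappa(h)=\kappa(g)$;
\item[($ii$)] for each agent $i$, if $h\sim_i g$ and $\kappa(h)=\kappa(g)$, then
$w(h)=w(g)$.
\end{itemize}
\end{definition}

In other words, $\kappa$ is a finite-state colouring of worlds that gives
distinct colours to the neighbours of each view. Every stabilising game is
separated, with $\kappa=s_j$ for large~$j$. So is every \defstyle{unambiguous}
game, meaning one in which $h\sim_i g$ and $\last(h)=\last(g)$ imply $h=g$. Here
one takes $\kappa=\last$. By Example~\ref{ex:alarm-limit}, the alarm game is
separated by the bit that records whether $\f{late}$ has been visited.

\subsection{Few shortcuts leave a long path}

We shall replace the degree bound by a bound on the average degree. The next
lemma shows that this suffices. We write $|V|$ for the number of vertices of a
graph~$V$.

\begin{lemma}
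\label{lem:shortcuts}
For all integers $C,J\ge1$ and $d\ge2$ there is $s$ with the following property.
Let $V$ be a finite connected graph of degree at most~$d$ with $|V|\ge s$. Let
$Y\supseteq V$ be a graph on the same vertices with at most $C|V|$ edges. Then
$V$ has a shortest path $P$ whose endpoints are at distance greater than~$J$ in
the subgraph of $Y$ induced by the vertices of~$P$.
\end{lemma}

\begin{proof}
Suppose that $(V_\nu,Y_\nu)$ are counterexamples with $|V_\nu|\to\infty$. The
\emph{span} of an edge of $Y_\nu$ is the distance in $V_\nu$ between its
endpoints. Let $\mu_\nu(r)$ be the number of edges of span at most~$r$, divided
by $|V_\nu|$. Passing to a subsequence, we may assume that
$\mu_\nu(r)\to\mu(r)$ for every integer~$r$. The function $\mu$ is
non-decreasing and bounded by~$C$. Put $a_0=0$, and for $k=0,\dots,J-1$ choose
$r_k$ and $a_{k+1}$ with
\[
\sup\mu-\mu(r_k)<\epsilon_k:=\frac{1}{2J\,d^{\,a_k+1}},\qquad
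a_{k+1}=a_k+r_k .
\]
Let $a=a_J+1$. Fix a counterexample $(V,Y)$ so late in the sequence that
$|V|>d^{\,a+1}$ and, for each $k<J$, fewer than $\epsilon_k|V|$ edges have span
in $(r_k,a]$. Call these edges $k$-long.

A ball of radius $b$ in $V$ has at most $d^{\,b+1}$ vertices. Hence fewer than
$|V|/J$ vertices lie within $V$-distance $a_k$ of an endpoint of a $k$-long
edge. Choose a vertex $x$ for which this happens for no $k<J$. Since
$|V|>d^{\,a+1}$, there is a shortest path $P$ of length~$a$ starting at~$x$.

Edges of $Y$ between vertices of $P$ have span at most~$a$. If such an edge has
an endpoint within $V$-distance $a_k$ of~$x$, it is not $k$-long, so its span is
at most~$r_k$. By induction, a walk of $k\le J$ such edges from~$x$ ends within
$V$-distance $a_k<a$ of~$x$. It cannot reach the other endpoint of~$P$, so
$(V,Y)$ is not a counterexample.
\end{proof}

\subsection{Removing common knowledge from the goal}

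\begin{theorem}[Reachability Dichotomy]
\label{thm:reach}
Let $\G$ be separated. The restriction of $\Synth(\G)$ to reachability tasks is
decidable if $\G$ stabilises, and r.e.-complete otherwise.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:easy}, we only have to prove hardness when $\G$ does not
stabilise. A mark is now a pair $(\f{in},\f{out})$, each entry being a value of
$\kappa$ or a new symbol~$\bot$. Put
\[
O(h)=\{i\mid\f{out}_i(h)=\kappa(h)\},\qquad
I(h)=\{i\mid\f{in}_i(h)=\kappa(h)\}.
\]
The test $\theta$ at $h$ is the conjunction of the following conditions.
\begin{itemize}
\itemsep0em
\item[(T1)] If $\f{out}_i(h)\ne\bot$, then $\f{out}_i(h)=\kappa(g)$ for some
$g\sim_i h$.
\item[(T2)] If $O(h)\neq\varnothing$, then $O(h)=\{i\}$ and $I(h)=\{i'\}$ for
agents $i,i'$ that are tied.
\item[(T3)] Every agent with $\f{in}\ne\bot$ and $\f{out}=\bot$ rests.
\item[(T4)] If $h$ is guided, some agent with $\f{in}=\bot$ and $\f{out}\ne\bot$
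spells~$u$.
\end{itemize}
The monitor computes $\kappa(h)$. It also computes the sets
$\{\kappa(g)\mid g\sim_i h\}$, by a subset construction on the product of the
game with the automaton for~$\kappa$. Thus $\Task_u[\theta]$ is a reachability
task. We show that it has a knowledge-based solution if and only if $u$
represents~$1$.

\medskip\noindent\emph{From a solution to a trivial word.}
Under a knowledge-based solution, decisions depend only on views. Hence $O(h)$
depends only on $w(h)$. Let $h_0$ be a guided final history
(Lemma~\ref{lem:final}), and let $i_0$ be an agent provided by (T4). We
construct final histories $h_k$ and agents $i_k$ with $\gamma_{i_k}(h_k)=u$, and
write $x_k=v_{i_k}(h_k)$.

Suppose that $\f{out}\ne\bot$ at~$x_k$. By (T1) there is
$h_{k+1}\sim_{i_k}h_k$ with $i_k\in O(h_{k+1})$, and this history is final. By
(T2), $O(h_{k+1})=\{i_k\}$, and the unique member $i_{k+1}$ of $I(h_{k+1})$ is
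tied to~$i_k$. Therefore
$\gamma_{i_{k+1}}(h_{k+1})=\gamma_{i_k}(h_{k+1})=u$.

The views $x_k$ are distinct. Otherwise, let $x_k=x_e$ with $e<k$ and $k$ least.
We have $\f{in}\neq\bot$ at $x_k$ and $\f{in}=\bot$ at $x_0$, so $e\ge1$. The
worlds $w(h_k)$ and $w(h_e)$ are neighbours of the same view, and both have the
colour named by its entry $\f{in}$. By separation they are equal. Thus
$O(h_k)=O(h_e)$, that is, $i_{k-1}=i_{e-1}$. The views $x_{k-1}$ and $x_{e-1}$
belong to this one agent in this one world, so they are equal. This contradicts
the choice of~$k$.

All $x_k$ lie in one finite component, so the construction stops at some
$k\ge1$ with $\f{out}=\bot$ and $\f{in}\ne\bot$. By (T3), agent $i_k$ rests
on~$h_k$. Hence $u$ represents~$1$.

\medskip\noindent\emph{From a trivial word to a solution.}
Take $L,D$ from Lemma~\ref{lem:homotopy}. Let $d\ge2$ be at least $n$ times the
number of colours, and put
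\[
C=d+(L+1)c^{2L},\qquad J=2(D+2L).
\]
Choose $s\ge nc^L$ as in Lemma~\ref{lem:shortcuts}. By
Theorem~\ref{thm:structure}, some component has at least $s$ views. Take such a
component \emph{of least age}~$\tau$, and a corridor $M_0,\dots,M_\tau$ ending
in it. Then no $M_t$ has more views than~$M_\tau$. Also $\tau\ge L$, since
$M_\tau$ has at most $nc^\tau$ views.

Let $V$ be the graph on the views of $M_\tau$ in which distinct views are
adjacent if they have a common neighbouring world. It is connected, and by
separation its degree is at most~$d$. An \emph{ancestor} of $x\in V$ is a view
$v_i(g[t])$ with $g\in Z$, $v_i(g)=x$ and $\tau-L\le t\le\tau$. Obtain $Y$ from
$V$ by joining any two vertices that have a common ancestor. By the choice
of~$\tau$, there are at most $(L+1)|V|$ ancestors altogether. Each is an
ancestor of at most $c^L$ vertices. So $Y$ has at most $C|V|$ edges.

Let $P=x_0\cdots x_r$ be the path given by Lemma~\ref{lem:shortcuts}, and let
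$i_k$ be the owner of~$x_k$. For $1\le k\le r$, choose a world $w_k$ adjacent to
$x_{k-1}$ and~$x_k$. These worlds are distinct, because $P$ is a shortest path.
Let
\[
\mathcal P=\{(g,i_{k-1},i_k)\mid 1\le k\le r,\ g\in Z,\ w(g)=w_k\}.
\]
A vertical edge of $X(\mathcal P)$ joins two ancestors of one vertex of~$P$. A
horizontal edge joins ancestors of two consecutive vertices of~$P$. Two vertices
of~$P$ that share an ancestor are equal or adjacent in~$Y$, and a vertex of~$P$
is an ancestor only of itself. So a walk of length $b$ from $x_0$ to $x_r$ in
$X(\mathcal P)$ yields a walk of length at most $2b$ between them in~$Y$,
through vertices of~$P$ only. Consequently $x_0$ and $x_r$ are at distance
greater than $D+2L$ in $X(\mathcal P)$.

Choose $\f{inc}$ by Lemma~\ref{lem:spread}, with $x=x_0$ and $y=x_r$. Set both
$\f{out}$ at $x_{k-1}$ and $\f{in}$ at $x_k$ to the colour of~$w_k$, and set all
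other entries of marks to~$\bot$. Choose $h^*\in Z$ with $w(h^*)=w_1$, and take
the profile of Lemma~\ref{lem:corridor}. We check the test at each $h\in Z$.

Condition (T1) holds by Lemma~\ref{lem:lift}(a). By separation, $i\in O(h)$
holds exactly when $w(h)=w_k$ and $i=i_{k-1}$ for some~$k$. Likewise, $i\in
I(h)$ holds exactly when $w(h)=w_k$ and $i=i_k$ for some~$k$. Such an index $k$
is unique, and $(h,i_{k-1},i_k)$ is then a link in $\mathcal P$. This gives
(T2). Condition (T3) concerns only the case $v_{i_r}(h)=x_r$. There is then
$g\sim_{i_r}h$ with $w(g)=w_r$. The end $(g,i_r)$ rests, so $i_r$ rests on~$h$.
Finally, $(h^*,i_0)$ is an end at~$x_0$, which gives (T4).
\end{proof}


\section{Follow-up discussion}
\label{sec:discussion}

\subsection{Stabilisation is undecidable}

The conditions of Theorem~\ref{thm:structure} cannot be replaced by an effective
test. An invertible Mealy automaton with an initial state, over an
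alphabet~$\Xi$, computes a permutation of $\Xi^*$ that preserves lengths and
prefixes. Gillibert~\cite{Gillibert} proved that the halting problem reduces to
the question whether a given permutation of this kind has finite order; see
also~\cite{BM}.

\begin{theorem}[Undecidability of Stabilisation]
\label{thm:stab}
Whether the iterated MKBSC stabilises on a given game is r.e.-complete. This
holds already for unambiguous two-agent games with PDK and a single joint
action, in which every $\sim_i$-class has at most two members.
\end{theorem}

\begin{proof}
The iterates are computable, so the problem is r.e. Given an automaton computing
a permutation~$\pi$, consider the following game. In the first round, Nature
gives each agent~$i$ a private role $r_i\in\{0,1\}$. In each later round, it
shows a letter of its choice to agent~1. If the roles are $(0,0)$, agent~2 sees
the output of the automaton on this letter. Otherwise agent~2 sees the letter
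itself. A location records the roles, the state of the automaton and the two
letters last shown.

A non-empty history is a triple $(r_1,r_2,z)$ with $z\in\Xi^*$. Its
$\sim_i$-class has exactly one other member, its $i$-partner, in which the other
agent has the opposite role:
\[
(0,0,z)\sim_2(1,0,\pi z)\sim_1(1,1,\pi z)\sim_2(0,1,\pi z)\sim_1(0,0,\pi z).
\]
So the game is unambiguous and has PDK. If $\pi$ has finite order~$e$, every
component of $\G^\omega$ has at most $4e$ worlds, and the game stabilises by
Theorem~\ref{thm:structure}.

Conversely, suppose that there are finitely many worlds. By
Lemma~\ref{lem:lift}(a), the world of the $i$-partner of~$h$ is the other
neighbour of $v_i(h)$. Taking partners therefore induces involutions on worlds.
It follows that $w(0,0,z)\mapsto w(0,0,\pi z)$ is a well-defined permutation of
a finite set, of some order~$e$. The world $w(0,0,z)$ determines the last letter
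of~$z$, so $\pi^e$ preserves the last letter of every non-empty word. Since
$\pi^e$ also preserves prefixes, it is the identity.
\end{proof}

Together with Theorem~\ref{thm:reach}, this shows that no algorithm can tell
whether knowledge-based synthesis for reachability tasks is decidable on a given
game.

\subsection{Reachability tasks as ordinary games}
\label{subsec:native}

In~\cite{GGL} there is no separate monitor: the agents' actions drive the game,
and the objective is a set of locations. A monitor can be built into the game
without changing the iterated expansions, up to the labels of transitions.

\begin{proposition}
\label{prop:native}
Let $\G$ have PDK, at least two agents, a single joint action, and no transition
into its initial location. From a reachability task $\Task$ one can compute a
game $\G'$ and a set $W$ of its locations such that, for every $j\ge1$:
\begin{itemize}
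\itemsep0em
\item[($i$)] $(\G')^{j\K}$ is isomorphic to $\G^{j\K}$ with every transition
labelled by all joint actions of~$\G'$;
\item[($ii$)] a knowledge-based strategy profile of order~$j$ in the sense
of~\cite{GGL} forces a visit to $W$ in $\G'$ if and only if a profile of
order~$j$ solves~$\Task$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $Q'=Q\cup\{\f{win},\f{lose}\}$. The locations of $\G'$ are $\Loc\times Q'$,
and $W=\Loc\times\{\f{win}\}$. The first component moves and is observed as
in~$\G$, and the second is hidden. The actions of agent~$i$ are $\Sigma_i$ and a
new action~$*$. Under a joint action in~$\Sigma$, the second component follows
the monitor. At a checkpoint it goes instead to $\f{win}$ or $\f{lose}$,
according to the goal, and it stays there. If some agent plays~$*$, Nature
chooses the new second component freely.

Each agent considers it possible that another has just played~$*$. After the
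first round, its first-order knowledge is therefore $k\times Q'$, where $k$ is
its first-order knowledge in~$\G$. The two conditions on transitions of the
MKBSC reduce to those for~$\G$, whatever the joint action. This proves ($i$) for
$j=1$. The MKBSC commutes with labelling all transitions by all joint actions,
so ($i$) follows for every~$j$.

By ($i$) and Lemma~\ref{lem:exact}, the strategies of order~$j$ in $\G'$ are the
maps from the knowledge states $k_i^j$ of $\G$ to $\Sigma_i\cup\{*\}$. If $*$ is
played before $W$ is visited, Nature can move to $\f{lose}$ and stay there. So
in a winning profile every $*$ can be replaced by an arbitrary decision, and
($ii$) follows.
\end{proof}

Let $\G$ be as in the proposition, separated and non-stabilising. Then the
synthesis problem of~\cite{GGL}, for reachability objectives that need not be
observable, is undecidable already among the games that have the expansions
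of~$\G$.

\subsection{Limitations}

We have not proved the reachability dichotomy for all games. Separation is used
both to make the pointers checkable and to bound the degree of~$V$, and we do
not know whether it can be dropped.

The decisions in a task do not control the moves of the fixed game. If the team
could steer the game as well, and knowledge were evaluated only on the resulting
outcomes, the long chains on which our proof relies might not be available.

Finally, the decidable half of the dichotomy is specific to knowledge-based
profiles. The game in which each of two agents receives an independent private
bit in every round stabilises, since the world of a non-empty history depends
only on the last two bits. Yet this is the architecture on which Pnueli and
Rosner~\cite{PR90} proved synthesis from temporal specifications undecidable.


\section{Related work}
\label{sec:related}

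\subsection{Higher-order knowledge and its stabilisation}

The MKBSC and its stabilisation first appear in Lundberg's
thesis~\cite{Lundberg}. The game model, PDK, the strategies of order~$j$ and the
observation that stabilisation gives decidability are taken from~\cite{GGL}. Our
worlds are knowledge structures in the sense of Fagin, Halpern and
Vardi~\cite{FHV}. They are also the bisimulation classes of histories, which
Berwanger and Kaiser~\cite{BK} used to track information in games. Van der
Meyden~\cite{Meyden} showed how to update knowledge of bounded order in finite
environments, and proved hardness results for common knowledge under perfect
recall. In dynamic epistemic logic, Sadzik~\cite{Sadzik} studied when iterated
updates yield finitely many models up to bisimulation, and characterised the
event frames that guarantee this by a pebble game. These works do not derive
undecidability of synthesis from the failure of finiteness in a given game.

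\subsection{Decidability of distributed synthesis}

Hierarchical information~\cite{PR79,PR90,BMB} and recurring common
knowledge~\cite{BMgaps} are the best-known sufficient conditions for
decidability. Closer to stabilisation are the finiteness of the epistemic
unfolding~\cite{BKP} and the existence of finite retracts~\cite{BMR}, which are
likewise sufficient conditions. Van der Meyden and Wilke~\cite{MW} study
distributed synthesis from epistemic specifications.

Exact criteria are known for particular families of information structures.
Finkbeiner and Schewe~\cite{FS} characterise the decidable communication
architectures by the absence of information forks. Bollig et al.~\cite{Bollig}
recently characterised the $\omega$-regular message adversaries under which LTL
synthesis is decidable for two processes, when at least one message is delivered
in each round. Their undecidability proof is the closest to ours in spirit. It
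stores counters along a path of indistinguishable executions, and relies on the
subdivision of every edge of that path into three in each round. Both criteria
concern perfect-recall strategies, so they are formally incomparable with ours.
Theorem~\ref{thm:dichotomy} covers every finite game with any number of agents,
and its proof makes no assumption on how the chains evolve.

\subsection{Sources of the techniques}

Gafni and Koutsoupias~\cite{GK}, and Herlihy and Rajsbaum~\cite{HR}, used the
word problem to prove distributed decision tasks undecidable, by contracting a
loop over a protocol complex. In our proof, one dimension of the contraction is
time and the other is distance in a graph of views. The argument with sibling
subtrees in Theorem~\ref{thm:structure} is standard in the theory of
tree-depth~\cite{NO}. Certifying a path by local degree conditions is an idea of
Kanellakis, reported in~\cite{AF}. Lemma~\ref{lem:shortcuts} is a qualitative
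relative of the superlinear lower bounds for shortcutting a path to constant
diameter~\cite{AS}.


\section{Conclusion}
\label{sec:conclusion}

We have studied what the behaviour of the iterated MKBSC on a game says about
knowledge-based synthesis over that game.

\paragraph{Conclusions}
For tasks with epistemic goals there are only two possibilities. Either the game
stabilises, one order of knowledge serves for all tasks that have a
knowledge-based solution, and synthesis is decidable. Or it does not, the order
needed has no computable bound, and synthesis is r.e.-complete. On separated
games the same holds for reachability tasks. The first case occurs exactly when
non-rigid common knowledge collapses uniformly to mutual knowledge of a fixed
depth, and no algorithm decides which case applies.

\paragraph{Future work}
The main open question is whether Theorem~\ref{thm:reach} holds for all games. A
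first step would be to treat games whose limit graph has bounded degree, or
goals that use the operators $K_i$ only. It would also be useful to find broad
classes of games on which stabilisation can be decided.


\end{document}
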